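# Sharp Recovery Thresholds below Tensor Unfolding, for Tensors of Every Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Feldman showed that unfolding an $n_1\times\cdots\times n_k$ spiked tensor has sharp recovery threshold $N^{1/4}$, where $N=n_1\cdots n_k$. We make unfolding the first level of a hierarchy of spectral algorithms, obtained by lifting all but the two longest axes to symmetric powers. At levels $\ell_1,\dots,\ell_{k-2}$, the unfolding formulas for the threshold and the limiting overlap hold exactly, with $n_j$ replaced by $1+(n_j-1)/\ell_j$. This covers every order $k\ge3$, every shape, and every common level of smaller order than the second-longest axis. Exact recovery follows in polynomial time at any fixed multiple of $N^{1/4}$. When the shortest axis has length $N^{o(1)}$, it follows in time $N^{1+o(1)}$ at signal strength $o(N^{1/4})$. We also prove that symmetric powers are optimal, up to constants, in a general class of lifts.

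## 1 Introduction

Many data sets carry three or more indices, and a basic task is to separate their low-rank structure from noise. The standard test case is the spiked tensor model of Montanari and Richard [16]:

$$X=\lambda\, v_1\otimes\cdots\otimes v_k+Z\in\mathbb R^{n_1\times\cdots\times n_k}.\tag{1}$$

Here $\lambda\geq 0$, the $v_j$ are unknown unit vectors, $n_1\le\dots\le n_k$, and $Z$ has independent $\mathcal N(0,1)$ entries.

For $k\ge3$, best rank-one approximation is NP-hard [13], so one commonly reshapes $X$ into a matrix and computes a singular vector. Donoho and Feldman [8] analyzed this procedure for arbitrary axis lengths. It partially recovers $v_1,\dots,v_{k-1}$ if and only if $\liminf\lambda/N^{1/4}>1$, and a second stage then makes recovery exact.

### 1.1 Contributions

We lower this threshold while keeping its sharpness and its freedom of shape. For positive integers $\ell=(\ell_1,\dots,\ell_{k-2})$, we construct a matricization whose leading singular vector has its phase transition exactly at

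$$\lambda_\ell=\Big(n_{k-1}n_k\prod_{j\le k-2}d_j\Big)^{1/4},\qquad d_j=1+\frac{n_j-1}{\ell_j}.\tag{2}$$

Level one is unfolding. The levels may diverge, and any common level $o(n_{k-1})$ is allowed. This has three consequences.

1. For every shape and every fixed $\tau>0$, the vectors $v_1,\dots,v_{k-1}$ are exactly recovered in polynomial time at $\lambda=\tau N^{1/4}$. The last vector is estimated with optimal accuracy.
2. If $n_1=N^{o(1)}$, the same holds in almost linear time for some $\lambda=o(N^{1/4})$. For no other shapes does a polynomial-size lift in our class gain an unbounded factor.
3. If $n_{k-2}=o(n_{k-1})$, the hierarchy reaches the information-theoretic threshold for $v_{k-1}$, including its constant.

For hypercubical supersymmetric tensors, the order of the trade-off between time and signal strength is already known (see Section 2). What is new here is the exact threshold and overlap at both fixed and growing levels, together with the trade-off for unequal axes. Our lower bound concerns lifts. We do not claim that the constant in (2) is best among all algorithms of equal running time.

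### 1.2 Assumptions and Notation

The order $k\ge3$ is fixed. All other parameters depend on $n_1\to\infty$, with no restriction on the relative sizes of the axes. The $v_j$ are deterministic unless stated otherwise. Almost-sure statements come from the Borel–Cantelli lemma and hold under any coupling. As in [8], a unit vector $\hat v_j$ *exactly recovers* $v_j$ if $|\langle\hat v_j,v_j\rangle|\to1$ almost surely.

For $S\subset[k]$, let $N(S)=\prod_{j\in S}n_j$ and $v_S=\otimes_{j\in S}v_j$. We write $\times_j$ for contraction along axis $j$, and $\|\cdot\|$ for the Euclidean or spectral norm. The notation $\widetilde O$ hides powers of the logarithm of its argument.

### 1.3 Spiked Matrix Model

Consider a $Q\times P$ standard Gaussian matrix plus a rank-one matrix of norm $\sigma$. The known limits under proportional growth [5] and disproportional growth [4, 9] can be written in one form. The squared cosine between the leading right singular vector and the signal is asymptotically

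$$c^2(\sigma;P,Q)=\frac{(\sigma^4-PQ)_+}{\sigma^2(\sigma^2+P)},$$

read as zero if $\sigma=0$. The squared norm is asymptotically

$$\Lambda(\sigma;P,Q)=\begin{cases}(\sqrt P+\sqrt Q)^2,&\sigma^4\le PQ,\\(\sigma^2+P)(\sigma^2+Q)/\sigma^2,&\sigma^4>PQ.\end{cases}$$

Differentiation shows that

$$\max_{0\le z\le1}\Big(\sqrt{Q+\sigma^2z}+\sqrt{P(1-z)}\Big)^2=\Lambda,\quad\text{attained at } z=c^2.\tag{3}$$

We will show that these formulas also govern much larger matrices with dependent entries, for which $P$ and $Q$ are only effective dimensions.

## 2 Lifted Unfolding

Partition $[k]$ into sets $A,S,T$, with $S$ and $T$ nonempty. Put $m=N(A)$, $p=N(S)$ and $q=N(T)$. Then $X$ consists of $m$ slices

$$X_i=\lambda (v_A)_i\,v_Tv_S^\top+Z_i\in\mathbb R^{q\times p}.$$

A *lift* of the axes in $A$ is a deterministic family $B_1,\dots,B_m\in\mathbb R^{D'\times D}$. Its *size* is $\max(D,D')$. It is *tight* if, for some $\mu,\nu>0$,

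$$\sum_iB_iB_i^\top=\mu I,\qquad\sum_iB_i^\top B_i=\nu I.$$

A tight lift is *admissible* if

$$\log(Dp)=o\big(\min\{p,\sqrt{pq\mu/\nu}\}\big).\tag{4}$$

Write $B(\xi)=\sum_i\xi_iB_i$ and $\kappa=\|B(v_A)\|$. The *lifted unfolding* is

$$M=\sum_iB_i\otimes X_i=\sigma F+\sum_iB_i\otimes Z_i,\qquad \sigma=\lambda\kappa,\quad F=\kappa^{-1}B(v_A)\otimes v_Tv_S^\top,$$

with $F=0$ if $\kappa=0$. We measure the overlap of a unit vector $x$ with the signal by $\|\Pi x\|^2$, where $\Pi=I_D\otimes v_Sv_S^\top$. To obtain an estimator, reshape $x$ into a $p\times D$ matrix, draw a column with probability equal to its squared norm, and normalize it. Given $x$, its mean squared cosine with $v_S$ is $\|\Pi x\|^2$.

The closest earlier work concerns the Kikuchi hierarchy of Wein, El Alaoui and Moore [18] and its bosonic form due to Hastings [12], both for supersymmetric signals in dimension $n$. Bandeira, Cipolloni, Schröder and van Handel [1] found its sharp detection threshold for even $k$ and levels $\ell<3k/4$. Li [15] obtained polynomial-time weak recovery at every fixed multiple of $n^{k/4}$ by counting hypergraphs. Kothari and Xu [14] proved that $\lambda\ge C_kn^{k/4}\ell^{-(k-2)/4}$ suffices at levels $\ell\le n^\delta$. Further results of this order, again up to constants, appear in [2, 6], and in [17] for $k$XOR. The paper [2] also identifies the limiting Kikuchi spectrum, but leaves the exact outlier transition aside.

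Our construction keeps an unlifted axis on each side of the matrix, which makes the transition exactly solvable. Extending only some tensor factors symmetrically is an idea from entanglement testing [7]. Spectral edges of sums $\sum_i B_i\otimes Z_i$, with square complex $Z_i$, go back to Haagerup and Thorbjørnsen [11], and [1] treats low-rank perturbations of general isotropic Gaussian matrices. Here the signal $F$ may have large rank and a vanishing spectral gap. Moreover, $\|M\|^2$ must be located to within $o(\sqrt{PQ})$, even when $Q\gg P$.

**Theorem 2.1.** *For an admissible tight lift, set $P=\mu p$, $Q=\nu q$ and $\Delta=\sigma^2+P+\sqrt{PQ}$. Almost surely,*

$$\|M\|^2=\Lambda(\sigma;P,Q)+o(\Delta),$$

*and every sequence of unit vectors with $\|Mx\|^2\ge\|M\|^2-o(\Delta)$ satisfies*

$$\|\Pi x\|^2=c^2(\sigma;P,Q)+o(1),\qquad\|Fx\|^2=c^2(\sigma;P,Q)+o(1).$$

Proofs are given in the Appendix. Taking $A=\emptyset$ and $B_1=1$ gives all three regimes of [8, Theorem 2.1].

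We now choose the lift. Let $\mathrm{Sym}^\ell(\mathbb R^n)$ be the space of symmetric tensors of order $\ell$. Define $C(v):\mathrm{Sym}^{\ell-1}(\mathbb R^n)\to\mathrm{Sym}^\ell(\mathbb R^n)$ by letting $C(v)x$ be the symmetrization of $v\otimes x$. In the orthonormal bases indexed by multiplicity vectors $a$, the matrices $C_i=C(e_i)$ act by

$$C_ie_a=\sqrt{(a_i+1)/\ell}\;e_{a+e_i}.$$

Hence

$$\sum_iC_iC_i^\top=I,\qquad\sum_iC_i^\top C_i=\frac{n+\ell-1}{\ell}I.\tag{5}$$

For a unit vector $v$ we have $\|C(v)\|=1$, attained at $v^{\otimes(\ell-1)}$. Raising the level thus reduces the effective dimension without weakening the signal.

Take $A=[k-2]$, $S=\{k-1\}$ and $T=\{k\}$. List the axes of $A$ in decreasing order of $d_j$, and call them *row* and *column* axes alternately, starting with a row axis. The *symmetric lift* is the Kronecker product over $j\in A$ of the level-$\ell_j$ families $(C_i)$ for row axes and $(C_i^\top)$ for column axes. Its cost relative to unfolding is

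$$\Gamma=\prod_{j\le k-2}\binom{n_j+\ell_j-2}{\ell_j-1}.$$

---

**Algorithm 1** Lifted unfolding

**Input:** $X$, levels $\ell_1,\dots,\ell_{k-2}$

1. Form $M$ using the symmetric lift.
2. Run $\lceil\log^2(N\Gamma)\rceil$ Lanczos steps on $M^\top M$ from a uniformly random unit vector.

**return** the resulting approximate leading eigenvector $x$

---

**Corollary 2.1.1.** *Suppose that*

$$\max_j\sqrt{d_j}\cdot\log\Gamma=o(n_{k-1}).\tag{6}$$

*This holds whenever $\ell_1=\dots=\ell_{k-2}=o(n_{k-1})$. Then Algorithm 1 runs in time $\widetilde O(N\Gamma)$. With $\tau=\lambda/\lambda_\ell$ and $\eta=P/Q\le1$,*

$$\|\Pi x\|^2-\frac{(\tau^4-1)_+}{\tau^2(\tau^2+\sqrt\eta)}\xrightarrow{a.s.}0.$$

*In particular, $\liminf\|\Pi x\|>0$ almost surely if and only if $\liminf\lambda/\lambda_\ell>1$.*

For a hypercubical tensor and a common level $\ell=o(n)$, the threshold is $(1+o(1))\,n^{k/4}\ell^{-(k-2)/4}$. When $k=3$, the limiting overlap is $(1-\tau^{-4})_+$ and the running time is $\widetilde O(n^{\ell+2})$.

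## 3 Choice of Lift

Short axes are cheaper to lift than long ones, so unequal axes call for unequal levels. Given a budget $t\ge1$, define

$$\ell_j(t)=\Big\lceil\frac t{\log(e+n_j/t)}\Big\rceil,\qquad d_j(t)=1+\frac{n_j-1}{\ell_j(t)}.$$

The next theorem shows that no lift of size $e^t$ improves on these levels by more than a constant factor. It does not require tightness.

**Theorem 3.1.** *Let the $v_j$ be independent and uniform on their spheres, and let $t\ge\log n_1$. For any lift of any $A\subset[k]$ of size at most $e^t$, put $\mu=\|\sum_iB_iB_i^\top\|$ and $\nu=\|\sum_iB_i^\top B_i\|$. Almost surely, for all large $n_1$,*

$$\|B(v_A)\|^4\le\frac{C_k\,\mu\nu}{\prod_{j\in A}d_j(t)},$$

*where $C_k$ depends only on $k$.*

**Corollary 3.1.1.** *Let the $v_j$ be as in Theorem 3.1, independent of $Z$.*

1. *If $1\le t=o(n_{k-1})$, the levels $\ell(t)$ satisfy (6). Algorithm 1 then has sharp threshold $\lambda_{\ell(t)}$ and runs in time $\widetilde O(Ne^{3kt})$.*
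2. *Let $t\geq\log n_1$. For every admissible tight lift of $[k-2]$ of size at most $e^t$, the overlap of the leading right singular vector tends to zero if $\lambda\le C_k^{-1/4}\lambda_{\ell(t)}$.*
3. *Some admissible tight lift of size $N^{O(1)}$, of any set of axes, has overlap bounded away from zero at some $\lambda=o(N^{1/4})$ if and only if $n_1=N^{o(1)}$.*

## 4 Exact Recovery

Power iteration and recursive unfolding turn partial into exact recovery above the unfolding threshold [8, 16]. We adapt recursive unfolding so that it works down to $\lambda_\ell$.

The output $x$ of Algorithm 1 lies in $\big(\bigotimes_{j\le k-2}\mathrm{Sym}^{m_j}(\mathbb R^{n_j})\big)\otimes\mathbb R^{n_{k-1}}$, where $m_j=\ell_j-1$ for row axes and $m_j=\ell_j$ for column axes. Call axis $j$ *visible* if $j=k-1$ or $m_j\ge1$. Using the inclusion $\mathrm{Sym}^m(\mathbb R^n)\subset\mathbb R^n\otimes\mathrm{Sym}^{m-1}(\mathbb R^n)$, reshape $x$ isometrically into a matrix $x^{(j)}$ with $n_j$ rows, for each visible $j$. Let $\pi_j$ be the law of a normalized column of $x^{(j)}$, drawn with probability equal to its squared norm.

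---

**Algorithm 2** Recursive lifted unfolding

**Input:** $X$, the output $x$ of Algorithm 1

1. Let $U$ be the set of visible axes.
2. **For** each $j\in[k-1]$, taking the invisible axes first:
   - Draw $\lceil\log^2N\rceil$ independent tuples $(u_i)_{i\in U\setminus\{j\}}$ from the product of the $\pi_i$.
   - For each tuple, contract $X$ with the $u_i$ and unfold the result into a matrix $Y$ with columns indexed by axis $j$.
   - Let $\hat v_j$ be the leading eigenvector of the average of the matrices $Y^\top Y$, computed by Lanczos as above.
   - Add $j$ to $U$, and let $\pi_j$ be the point mass at $\hat v_j$.
3. Let $\hat v_k$ be the normalization of $X\times_1\hat v_1\cdots\times_{k-1}\hat v_{k-1}$.

**return** $\hat v_1,\dots,\hat v_k$

---

**Theorem 4.1.** *Assume (6), $\liminf\lambda/\lambda_\ell>1$, and $\lambda^4/(n_{k-1}n_k)\to\infty$. Then Algorithm 2 runs in time $\widetilde O(N\Gamma)$ and exactly recovers $v_1,\dots,v_{k-1}$. Moreover,*

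$$\langle\hat v_k,v_k\rangle^2-\frac{\lambda^2}{\lambda^2+n_k}\xrightarrow{a.s.}0.$$

A standard oracle comparison shows that the third hypothesis is necessary, and that the accuracy for $v_k$ cannot be improved.

**Proposition 4.2.** *If the $v_j$ are independent and uniform, all unit-vector estimators satisfy*

$$\mathbf E\langle\hat v_{k-1},v_{k-1}\rangle^2\le c^2(\lambda;n_{k-1},n_k)+o(1),\qquad\mathbf E\langle\hat v_k,v_k\rangle^2\le\frac{\lambda^2}{\lambda^2+n_k}+o(1).$$

In particular, when $\lambda\asymp N^{1/4}$, the condition $n_k^2/N\lesssim1$ for exact recovery of $v_k$ in [8, Theorem 4.2] must be read as $n_k^2/N\to0$.

**Corollary 4.2.1.**

1. *Fix $\tau>0$ and an integer $\ell>\tau^{-4/(k-2)}$. For every shape, the recovery conclusions of Theorem 4.1 hold for $\lambda\ge\tau N^{1/4}$, in time $\widetilde O\big(N(n_1\cdots n_{k-2})^{\ell-1}\big)$.*
2. *If $n_1=N^{o(1)}$, they hold in time $N^{1+o(1)}$ above a threshold that is $o(N^{1/4})$.*
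3. *For a common level with $n_{k-2}\ll\ell\ll n_{k-1}$, a draw from the initial $\pi_{k-1}$ attains the first bound of Proposition 4.2 at every signal strength.*

## Appendix

We let $M$ act by multiplication on vector-valued polynomials in $Z$, and split the noise into creation and annihilation operators. This representation is classical, and its use for matrix concentration is developed in [3]. We use it to prove an analogue of Gordon's bound [10] for lifted matrices, together with a matching lower bound.

By rotational invariance, take $v_S=e_1$ and $v_T=e_1$ throughout the proof of Theorem 2.1. Let $\Pi'=I_{D'}\otimes v_Tv_T^\top$. For polynomial maps, $\|f\|$ and $\langle f,g\rangle$ denote the Gaussian $L^2$ norm and inner product, and $|f|$ denotes the pointwise Euclidean norm. Let $\mathcal P_r$ be the polynomial maps of degree at most $r$, with values in the space indicated by context.

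The derivative $\partial_{iab}$ in the variable $(Z_i)_{ab}$ has adjoint $\partial^*_{iab}=(Z_i)_{ab}-\partial_{iab}$, which raises Hermite degree by one. For triples $\iota,\iota'$, we have the standard relations

$$\langle\partial_\iota^*f,\partial_{\iota'}^*g\rangle=\delta_{\iota\iota'}\langle f,g\rangle+\langle\partial_{\iota'}f,\partial_\iota g\rangle,\qquad\sum_\iota\|\partial_\iota f\|^2\le r\|f\|^2\quad(f\in\mathcal P_r).\tag{7}$$

Define

$$L=\sum_{i,a,b}(B_i\otimes e_ae_b^\top)\,\partial^*_{iab},\qquad R=\sum_{i,a,b}(B_i^\top\otimes e_be_a^\top)\,\partial^*_{iab}.$$

Then multiplication by $M$ equals $J+R^*$, where $J=\sigma F+L$.

**Lemma A.1.** *As operators with domain $\mathcal P_r$,*

$$\|L^*L-QI\|\le\nu r,\quad\|R^*R-PI\|\le\mu r,\quad\|\Pi'L\|^2\le\nu(r+1),\quad\|\Pi R\|^2\le\mu(r+1).$$

*Proof.* Write $f=\sum_bf_b\otimes e_b$. By (7),

$$\|Lf\|^2=q\nu\|f\|^2+\sum_{a,i,i',b,b'}\langle B_i\partial_{i'ab'}f_b,\;B_{i'}\partial_{iab}f_{b'}\rangle.$$

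Exchanging $(i,b)$ with $(i',b')$ exchanges the two arguments of the inner product. By Cauchy–Schwarz, the sum therefore has absolute value at most

$$\sum_{a,i,i',b,b'}\|B_i\partial_{i'ab'}f_b\|^2=\nu\sum_\iota\|\partial_\iota f\|^2\le\nu r\|f\|^2.$$

Since $L^*L$ is symmetric and preserves $\mathcal P_r$, the first bound follows. Keeping only $a=1$ gives the third. Transposition gives the other two. $\square$

**Lemma A.2.** *Let $r$ be even, and let $Y$ be a symmetric $d\times d$ matrix whose entries are polynomials of degree at most two. If $|\langle f,Yf\rangle|\le C\|f\|^2$ on $\mathcal P_r$, then $\mathbf E\|Y\|^r\le dC^r$.*

*Proof.* The compression $\widetilde Y$ of multiplication by $Y$ to $\mathcal P_r$ has norm at most $C$. For a constant vector $e$ and $j\le r/2$, we have $Y^je\in\mathcal P_r$, so $Y^je=\widetilde Y^je$. Hence $\mathbf E\operatorname{tr}Y^r=\sum_i\|\widetilde Y^{r/2}e_i\|^2\le dC^r$. $\square$

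***Proof of Theorem 2.1.*** Put $K=M^\top M-QI$ and

$$\alpha=\sigma^2/\Delta,\qquad\beta=P/\Delta,\qquad\gamma=\sqrt{PQ}/\Delta,$$

so that $\alpha+\beta+\gamma=1$. For $y,z\in[0,1]$, define

$$\psi(y,z)=\alpha y+\beta(1-z)+2\sqrt{(1-z)(\gamma^2+\alpha\beta y)}.$$

By (3), $\psi(z,z)$ attains its maximum $\psi_*=(\Lambda-Q)/\Delta$ at $z=c^2$. By (4), we can choose an even integer $r$ with

$$\log(Dp)=o(r),\qquad\mu r=o(P),\qquad\nu r=o(\sqrt{PQ}).$$

*Step 1: an upper bound on polynomials.* Let $f\in\mathcal P_r$ have norm one, and put $y=\|Ff\|^2$ and $z=\|\Pi f\|^2$. We have

$$\langle f,Kf\rangle=\|Jf\|^2-Q+\|R^*f\|^2+2\langle Jf,R^*f\rangle.\tag{8}$$

Since $F=\Pi'F$, Lemma A.1 gives

$$\big|\|Jf\|^2-Q-\sigma^2y\big|\le\nu r+2\sigma\sqrt{\nu(r+1)}=o(\Delta).\tag{9}$$

For unit $g\in\mathcal P_r$, we have $\langle f,Rg\rangle\le\sqrt{1-z}\,\|Rg\|+\|\Pi Rg\|$. As $R^*f\in\mathcal P_r$, Lemma A.1 yields $\|R^*f\|\le\sqrt P(\sqrt{1-z}+o(1))$. Substituting in (8), we obtain, uniformly in $f$ and for large $n_1$,

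$$\langle f,Kf\rangle/\Delta\le\psi(y,z)+o(1),\qquad|\langle f,Kf\rangle|\le4\Delta.\tag{10}$$

Lemma A.2 now gives $\mathbf E\|K\|\le5\Delta$ and $\mathbf P(\|K\|>5\Delta)\le Dp(4/5)^r\le p^{-2}$. This probability is summable because $p\ge n_1$.

*Step 2: an upper bound on vectors.* For fixed $\theta>0$, set

$$G_\theta=\Big(\alpha+\frac{\alpha\beta}\theta\Big)F^\top F+(\beta+\theta)(I-\Pi)+\frac{\gamma^2}\theta I,\qquad C=6+\theta+\frac2\theta.$$

By (10) and the inequality $2\sqrt{ab}\le\theta a+b/\theta$, the quadratic form of $K/\Delta-G_\theta+CI$ takes values in $[0,C+o(1)]$ on the unit sphere of $\mathcal P_r$. For fixed $\varepsilon>0$, Lemma A.2 and Markov's inequality give

$$\mathbf P\big(\lambda_{\max}(K/\Delta-G_\theta)>\varepsilon\big)\le Dp\Big(\frac{C+o(1)}{C+\varepsilon}\Big)^r\le p^{-2}$$

for large $n_1$. By compactness, there is a finite set of values $\theta$ over which $\min_\theta(\theta a+b/\theta)\le2\sqrt{ab}+\varepsilon$ for all $a,b\in[0,1]$. Hence, almost surely and uniformly over unit vectors $x$,

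$$x^\top Kx/\Delta\le\psi\big(\|Fx\|^2,\|\Pi x\|^2\big)+o(1).\tag{11}$$

Since $F^\top F\preceq\Pi$ and $\psi$ increases in $y$, this implies $\|M\|^2\le\Lambda+o(\Delta)$.

*Step 3: a polynomial test vector.* Fix an integer $h$. Let $f_0$ be a constant unit vector with $\|\sigma Ff_0\|=\sigma$. Then $\|Jf_0\|^2=Q+\sigma^2$. Define

$$g_1=\frac{Jf_0}{\|Jf_0\|},\qquad f_j=\frac{Rg_j}{\|Rg_j\|},\qquad g_{j+1}=\frac{Lf_j}{\|Lf_j\|},\qquad1\le j\le h.$$

The Hermite degrees of $f_j$ lie in $\{2j-1,2j\}$, and those of $g_j$ lie in $\{2j-2,2j-1\}$. Each of the two sequences is therefore orthonormal. We have $R^*f_0=0$. For $j\ge1$, Lemma A.1 at fixed degree, with $p,q\to\infty$, gives

$$R^*f_j=\sqrt P\,(g_j+o(1)),\qquad\|Lf_j\|=\sqrt Q\,(1+o(1)),\qquad\|Ff_j\|\le\|\Pi f_j\|=o(1).$$

Let $f=\sum_{j=0}^hs_jf_j$ with $\sum_j s_j^2=1$, and set $s_j=0$ for $j>h$. Using (8), (9) and $\sqrt P(\sqrt Q+\sigma)\le\Delta$, we find

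$$\frac{\langle f,Kf\rangle}\Delta=\alpha s_0^2+\beta(1-s_0^2)+2\sqrt{\gamma^2+\alpha\beta}\,s_0s_1+2\gamma\sum_{j\ge1}s_js_{j+1}+o(1).\tag{12}$$

For $\varepsilon\in(0,1)$, put $z=\max(c^2,\varepsilon)$ and $\rho^2=(1-z)/(\gamma^2+\alpha\beta z)$. Consider the infinite sequence

$$s_0=\sqrt z,\qquad s_1=\rho\sqrt{\gamma^2+\alpha\beta}\,s_0,\qquad s_{j+1}=\rho\gamma s_j\quad(j\ge1).$$

Summing the geometric series gives $\sum_{j\ge1}s_j^2=1-z$. The cross terms in (12) sum to $2(1-z)/\rho$, so the quadratic form equals $\psi(z,z)$.

The ratio $\rho\gamma$ is at most $\sqrt{1-\varepsilon}$. Truncating at $h$ and renormalizing therefore incurs an error tending to zero as $h\to\infty$, uniformly in $n_1$. Also, $\psi$ is uniformly continuous jointly in its arguments and parameters. Thus, for each $\delta>0$, there are a fixed $h$ and unit vectors $f\in\mathcal P_{2h}$ such that, for large $n_1$,

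$$\mathbf E\big[\|M\|^2|f|^2\big]\ge Q+\langle f,Kf\rangle\ge\Lambda-\delta\Delta.\tag{13}$$

*Step 4: the lower bound on the norm.* The function $\|M\|$ is $\sqrt\mu$-Lipschitz in $Z$, because

$$\Big\|\sum_iB_i\otimes Z_i\Big\|\le\Big\|\sum_iB_iB_i^\top\Big\|^{1/2}\Big\|\sum_iZ_i^\top Z_i\Big\|^{1/2}\le\sqrt\mu\,\|Z\|_F.$$

By Step 1, $P\,\mathbf E\|M\|^2\le P(Q+5\Delta)\le6\Delta^2$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\|M\|\le\mu=o(\Delta),\qquad\operatorname{Var}(\|M\|^2)\le4\mu\,\mathbf E\|M\|^2\le24\Delta^2/p.$$

Gaussian hypercontractivity gives $(\mathbf E|f|^4)^{1/2}\le3^{2h}$. By Cauchy–Schwarz, the left side of (13) is therefore $\mathbf E\|M\|^2+o(\Delta)$. As $\delta$ is arbitrary, $(\mathbf E\|M\|)^2\ge\Lambda-o(\Delta)$.

By Gaussian concentration, $\|M\|\ge\mathbf E\|M\|-\delta\sqrt P$ except with probability $e^{-\delta^2p/2}$. On this event, $\|M\|^2\ge(\mathbf E\|M\|)^2-2\sqrt6\,\delta\Delta$. Hence $\|M\|^2\ge\Lambda-o(\Delta)$ almost surely.

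*Step 5: overlaps.* Let $x$ be as in the theorem, and put $y=\|Fx\|^2\le z=\|\Pi x\|^2$. By (11) and Step 4, $\psi(y,z)\ge\psi_*-o(1)$. Since $\psi$ increases in its first argument and decreases in its second, both $y$ and $z$ are asymptotic maximizers of $s\mapsto\psi(s,s)$.

This function has a unique maximizer for every $(\alpha,\beta,\gamma)$ in the closed simplex. Indeed, it is strictly concave if $\gamma>0$ or $\alpha\beta>0$, and otherwise it equals $s$ or $1-s$. Along any subsequence on which $(\alpha,\beta,\gamma,y,z,c^2)$ converges, the limits of $y$, $z$ and $c^2$ must therefore coincide. Thus $y-c^2\to0$ and $z-c^2\to0$. $\square$

***Proof of Corollary 2.1.1.*** By (5), the symmetric lift is tight with $\kappa=1$. Here $\nu$ is the product of the $d_j$ over row axes, and $\mu$ is the product over column axes. Thus $PQ=\lambda_\ell^4$. Alternation gives $1\le\nu/\mu\le d_{\max}:=\max_jd_j$.

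Since $p=n_{k-1}\le q$, we have $P\le Q$, and the minimum in (4) is at least $p/\sqrt{d_{\max}}$. Also, $Dp\le\Gamma p^k$ and $d_{\max}\le p$. Hence (6) implies (4). For a common level $\ell=o(p)$,

$$\frac{\sqrt{d_{\max}}\log\Gamma}p\le k\sqrt{1+p/\ell}\;\frac\ell p\log\big(e(1+p/\ell)\big)\to0.$$

Each $B_i$ has $\Gamma$ nonzero entries, so $M$ has at most $N\Gamma$. This gives the running time.

After $s+1$ Lanczos steps from $g$, the Krylov space contains $(K+5\Delta I)^sg$. Almost surely, for large $n_1$, we have $\|K\|\le5\Delta$, and $g$ has squared inner product at least $(N\Gamma)^{-5}$ with a leading eigenvector. The normalized vector $(K+5\Delta I)^sg$ then has squared mass at most $(N\Gamma)^5(1-\varepsilon)^{2s}$ on the eigenvalues of $K+5\Delta I$ below $1-\varepsilon$ times the largest. This tends to zero for every fixed $\varepsilon$. So $\|Mx\|^2\ge\|M\|^2-o(\Delta)$, and Theorem 2.1 applies. $\square$

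***Proof of Theorem 3.1.*** We recall some facts about spherical harmonics on $\mathbb S^{n-1}$, $n\ge3$. The harmonics of degree $h$ form a space of dimension $H(h)\ge\binom{n+h-2}h$. Multiplication by the $i$th coordinate maps degree $h$ to degrees $h'=h\pm1$. Denote these blocks by $\Xi_i^{h',h}$. Schur's lemma and the Gegenbauer recurrence give

$$\sum_i(\Xi_i^{h',h})^\top\Xi_i^{h',h}=\omega(h,h')I,\qquad\omega(h,h-1)=\frac h{n+2h-2}=1-\omega(h,h+1).$$

Since $(\Xi_i^{h',h})^\top=\Xi_i^{h,h'}$, taking traces gives

$$H(h)\,\omega(h,h')=H(h')\,\omega(h',h).\tag{14}$$

On the product of the spheres indexed by $A$, the same relations hold for multiplication by $(v_A)_i$. Degrees are now vectors, each coordinate moves by $\pm1$, and $H$ and $\omega$ are products over axes.

Let $r=\lceil t\rceil$. Then

$$\mathbf E\|B(v_A)\|^{2r}\le\sum_{i_1,\dots,i_{2r}}\operatorname{tr}\big(B_{i_{2r}}^\top B_{i_{2r-1}}\cdots B_{i_2}^\top B_{i_1}\big)\;\mathbf E\prod_{a=1}^{2r}(v_A)_{i_a}.$$

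Expanding each multiplication operator into blocks writes the right side as a sum over at most $4^{kr}$ walks $0=h_0,h_1,\dots,h_{2r}=0$.

Fix a walk and a time $s$. For $\mathbf i=(i_1,\dots,i_s)$, let $B_{\mathbf i}=\cdots B_{i_2}^\top B_{i_1}$ be the alternating product of length $s$. Let

$$\phi_{\mathbf i}=\Xi_{i_s}^{h_s,h_{s-1}}\cdots\Xi_{i_1}^{h_1,0}\mathbf 1,\qquad V=\sum_{\mathbf i}B_{\mathbf i}\otimes\phi_{\mathbf i}.$$

The walk contributes the Frobenius inner product $\langle V,V'\rangle$, where $V'$ is defined in the same way from the first $2r-s$ steps of the reversed walk. Summing one index at a time gives

$$\sum_{\mathbf i}\|B_{\mathbf i}\|_F^2\le e^t(\mu\nu)^{s/2},\qquad\sum_{\mathbf i}\phi_{\mathbf i}\phi_{\mathbf i}^\top=\prod_{a\le s}\omega(h_a,h_{a-1})\,I.$$

For odd $s$, the first bound uses $\sum_i\|B_i\|_F^2\le\min(D\nu,D'\mu)\le e^t\sqrt{\mu\nu}$. The Gram matrix of the $\phi_{\mathbf i}$ has the same norm as the second sum. Together with (14), this yields

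$$\|V\|_F^2\le e^t(\mu\nu)^{s/2}H(h_s)^{-1/2}\prod_{a\le s}\sqrt{\omega(h_a,h_{a-1})\,\omega(h_{a-1},h_a)}.$$

Let $b_j\le r$ be the largest value of coordinate $j$ along the walk. In each product $\omega(h,h')\omega(h',h)$, every coordinate steps down once. The product is therefore at most $\prod_j\min(1,b_j/n_j)$. Choose $s$ to maximize $H(h_s)$, so that $H(h_s)\ge\prod_jH_j(b_j)^{1/k}$, where $H_j$ refers to axis $j$. Then

$$|\langle V,V'\rangle|\le e^t\Big(\mu\nu\prod_{j\in A}\min(1,b_j/n_j)\,H_j(b_j)^{-1/(kr)}\Big)^{r/2}.$$

Put $\zeta_j=\log(1+(n_j-2)/r)$. We have $H_j(b_j)\ge(1+(n_j-2)/b_j)^{b_j}\ge e^{b_j\zeta_j}$, and $\log(e+n_j/t)\le2+\zeta_j$. Hence

$$b_jH_j(b_j)^{-1/(kr)}\le\min(r,kr/\zeta_j)\le C\ell_j(t),$$

where $C$ depends only on $k$. Since $\min(1,\ell_j(t)/n_j)\le2/d_j(t)$, summing over walks gives

$$\mathbf E\|B(v_A)\|^{2r}\le\Big(C'\mu\nu\Big/\prod_{j\in A}d_j(t)\Big)^{r/2},$$

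with $C'$ depending only on $k$. By Markov's inequality, the claim with $C_k=e^4C'$ fails with probability at most $e^{-2r}\le n_1^{-2}$. $\square$

***Proof of Corollary 3.1.1.*** (1) Let $s=t/\log(e+n_j/t)\ge\ell_j(t)-1$. The logarithm of the $j$th factor of $\Gamma$ is at most $s\log(e(1+n_j/s))\le3t$. With $p=n_{k-1}$, we also have $d_{\max}\le1+(p/t)\log(e+p/t)$. So (6) holds when $t=o(p)$.

(2) For any tight lift of size at most $e^t$, Theorem 3.1 gives

$$\frac{\sigma^4}{PQ}\le\frac{C_k\lambda^4}{N(S)N(T)\prod_{j\in A}d_j(t)}.\tag{15}$$

Apply Theorem 2.1 conditionally on the $v_j$.

(3) If $n_1=N^{o(1)}$, choose $t$ with

$$\log n_1\ll t\ll\min(n_1,\log N).\tag{16}$$

Then $\ell_1(t)\to\infty$, so $\lambda_{\ell(t)}=o(N^{1/4})$, while $N\Gamma=N^{1+o(1)}$. Otherwise, $\log N=O(\log n_1)$ along a subsequence. A lift of polynomial size then has $t=O(\log n_1)$ there, so every $\ell_j(t)$ is bounded. The denominator in (15) is of order $N$, and the overlap tends to zero along the subsequence whenever $\lambda=o(N^{1/4})$. $\square$

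***Proof of Theorem 4.1.*** By Theorem 2.1, both $y=\|Fx\|^2$ and $z=\|\Pi x\|^2$ equal $c^2+o(1)$, and $\liminf c^2>0$. We first show that, for each visible axis $j$,

$$\mathbf E_{u\sim\pi_j}\langle u,v_j\rangle^2=\|v_j^\top x^{(j)}\|^2\ge c^2/2-o(1).\tag{17}$$

For $j=k-1$, the left side equals $z$. For other $j$, let $x'=\Pi x$, and let $\Pi_j$ apply $v_jv_j^\top$ to one copy of $\mathbb R^{n_j}$. Then $\|v_j^\top x^{(j)}\|\ge\|\Pi_jx'\|$. Every Kronecker factor of $F$ is a contraction. For a column axis, this gives $y\le\|C(v_j)^\top x'\|^2=\|\Pi_jx'\|^2$. For a visible row axis we have $\ell_j\ge2$, and expanding the symmetrization gives

$$y\le\|C(v_j)x'\|^2=\frac{z+(\ell_j-1)\|\Pi_jx'\|^2}{\ell_j}\le\frac z2+\|\Pi_jx'\|^2.$$

This proves (17).

Let $p=n_{k-1}$. Each matrix in Algorithm 2 has the form

$$Y=\lambda\vartheta\,av_j^\top+G,\qquad\vartheta=\prod_i\langle u_i,v_i\rangle.$$

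Here $a$ is a deterministic unit vector, and $G$ is the contracted noise, with $n'\ge n_k\geq p$ rows. The $u_i$ depend on $Z$, so we bound $G$ uniformly in them. Almost surely,

$$\sup_{(u_i)}\|G^\top G-n'I\|=O(\sqrt{n'p}),\qquad\sup_{(u_i)}\|a^\top G\|=O(\sqrt p).\tag{18}$$

To see this, adjoin a test vector $u_j$ to the tuple. The function $\|Gu_j\|^2-n'\prod_i\|u_i\|^2$ is a quadratic form in each vector. The supremum of its absolute value over unit vectors is thus at most twice the maximum over a product of $1/(4k)$-nets, which has at most $(12k)^{kp}$ points. At each point it has the law of $\chi^2_{n'}-n'$. The tail bound $\mathbf P(|\chi^2_{n'}-n'|>2\sqrt{n's}+2s)\le2e^{-s}$, with $s$ a large multiple of $p$, gives the first estimate. The second follows from the same nets, since $a^\top Gu_j$ is multilinear and is standard Gaussian at each point.

We have $n'p=o(\lambda^4)$ at every step. An invisible axis has $d_j=n_j$, so $n'p\le\lambda_\ell^4/n_j$ when it is processed. Once all invisible axes have been processed, $n'=n_k$, and the bound is a hypothesis. In particular, $p=o(\lambda^2)$. By (18), the averaged Gram matrix equals

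$$n'I+\lambda^2\,\overline{\vartheta^2}\,v_jv_j^\top+o(\lambda^2)$$

in spectral norm, where $\overline{\vartheta^2}$ is the sample average.

Conditionally on $X$ and the earlier steps, the samples $\vartheta^2\in[0,1]$ are independent. Their mean is bounded away from zero by (17) and induction. Hoeffding's inequality with $\lceil\log^2N\rceil$ samples shows that $\liminf\overline{\vartheta^2}>0$ almost surely. Hence any unit vector whose Rayleigh quotient is within $o(\lambda^2)$ of the maximum exactly recovers $v_j$. The Lanczos vector qualifies, by the argument for Corollary 2.1.1. Forming the $x^{(j)}$ costs $\widetilde O(N\Gamma)$, and each contraction or multiplication by $Y$ costs $O(N)$.

Finally, let $b=X\times_1\hat v_1\cdots\times_{k-1}\hat v_{k-1}$. By (18),

$$\langle b,v_k\rangle^2=\lambda^2(1+o(1)),\qquad\|b\|^2=n_k+\lambda^2+o(\lambda^2),$$

which gives the claim for $v_k$. $\square$

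***Proof of Proposition 4.2.*** Reveal $v_1,\dots,v_{k-2}$. Contracting $X$ with them gives the sufficient statistic $Y=\lambda v_kv_{k-1}^\top+G$, where $G$ is standard Gaussian. The posterior density of $v_{k-1}$ at $w$ is a nondecreasing function of $\|Yw\|$.

By sign symmetry, the posterior second-moment matrix is diagonal in the right singular basis of $Y$. Exchanging two coordinates shows that its entries are ordered like the singular values. The leading right singular vector therefore maximizes the expected squared cosine. Theorem 2.1, whose proof also covers $k=2$ and $A=\emptyset$, gives the first bound.

For the second bound, also reveal $v_{k-1}$. The sufficient statistic is $b=\lambda v_k+g$, with $g$ standard Gaussian. The even part of the posterior density is proportional to $\cosh(\lambda\langle b,w\rangle)$, so the same argument shows that $b/\|b\|$ is optimal. Its squared cosine is $\lambda^2/(\lambda^2+n_k)+o(1)$ in probability, and hence in mean. $\square$

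***Proof of Corollary 4.2.1.*** (1) At the common level $\ell$, we have $\lambda_\ell=(1+o(1))N^{1/4}\ell^{-(k-2)/4}$ and $\Gamma\le(n_1\cdots n_{k-2})^{\ell-1}$. Also, $\lambda^4/(n_{k-1}n_k)\ge\tau^4n_1\to\infty$, so Theorem 4.1 applies.

(2) Use the levels $\ell(t)$ with $t$ as in (16). Then $\ell_1(t)=o(n_1)$, so $\lambda_{\ell(t)}^4/(n_{k-1}n_k)\ge d_1\to\infty$. Theorem 4.1 applies again.

(3) Every $d_j$ tends to one, so $P/n_{k-1}\to1$ and $Q/n_k\to1$. Corollary 2.1.1 and bounded convergence give $\mathbf E\|\Pi x\|^2=c^2(\lambda;n_{k-1},n_k)+o(1)$. $\square$
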